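# Tight bounds for modular encodings of reachability in implicational logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schubert, Urzyczyn and Zdanowski encode reachability between $n$-bit configurations by intuitionistic implicational formulas of order three, using $O(n^2)$ symbols and as many variables. We determine how far this can be improved by *modular* encodings, in which a fixed frame is extended by rules contributed separately by each move, or by each absent move. The quadratic length is optimal, whatever the order. The number of variables is not: for frames of polynomial length the optimum is $\Theta(n^2/\log n)$ at order three, and $\Theta(n/\log n)$ at order four and above. Modular quantified Boolean formulas need $\Omega(n^2)$ variables. Our constructions give logspace reductions from $\mathrm{NSPACE}(n)$ with the same numbers of variables. Logspace reductions to order three with $o(n^2/\log n)$ variables, modular or not, would improve Savitch's theorem.

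## 1. Introduction

To show that one position of a puzzle can be reached from another, it is enough to name a position halfway and to deal with both halves in the same manner. This recursion of Savitch [12] is the standard way of expressing space-bounded computation in logic. If positions have $n$ bits, it goes $n$ levels deep and spends about $n$ variables on each level.

Schubert, Urzyczyn and Zdanowski [13] propose intuitionistic implicational logic (IIPC) as a language for such problems. They read proof search as the run of a *monotonic automaton*, whose registers can be raised but never lowered. Savitch's recursion then becomes a formula of order three with $O(n^2)$ symbols and variables. The older route through quantified Boolean formulas [15, 14] also costs quadratically many variables. Anyone who wants to hand these formulas to a prover will ask whether the square is necessary.

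We answer this question for *modular* encodings. Such an encoding has a fixed part, the frame, and each legal move adds its own rules to it. Alternatively, each illegal move adds rules, and a proof shows that the puzzle has no solution. We call these two kinds *direct* and *dual*. The rules follow templates which are counted together with the frame; otherwise they are free of charge. The construction of [13] is a direct encoding once its one-step test is written as a table. Our results are as follows.

- Every modular encoding has length $\Omega(n^2)$, whatever its order. In this respect the construction of [13] is optimal.
- At order three and polynomial length, $\Theta(n^2/\log n)$ variables are necessary and sufficient. The lower bound persists up to length $2^{(1-\varepsilon)n}$.
- At polynomial length, higher orders save no further variables in direct encodings. But a dual encoding of order four needs only $O(n/\log n)$ variables, and no order does better.

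Modular quantified Boolean formulas need $\Omega(n^2)$ variables. So already order three is provably more economical in variables than QBF, although it is poorer than order four by a factor of $n$.

Several known ideas are used. Registers are saved by a linear write-once memory code in the style of Rivest and Shamir [10], see also [1]. The obstacle here is that an automaton cannot see that a register is off. We get around it by counting, as in [5, 16]. Replacing many variables by independent formulas in a few variables is familiar from [3, 11]; with disjunction available, two variables even suffice for PSPACE-hardness [11].

The lower bounds rest on the connectivity game of Karchmer and Wigderson [7]. The asymmetric bound we need is essentially theirs, and we give a short proof by the method of [9, 2]. Our contribution on this side is to turn proof search into protocols in which one chosen player says very little. The protocols use states maximal for refuting a variable, a device that goes back at least to Urquhart [17]. The closest lower bounds for implicational formulas that we know of are those of Jeřábek [6, Appendix B]. They concern formulas *equivalent* to a given one, and so do not apply to encodings with auxiliary variables.

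Section 2 fixes the definitions. The two constructions are in Sections 3 and 4, and the lower bounds are in Section 5. In Section 6 we drop modularity and consider arbitrary reductions. Section 7 lists what remains open.

## 2. Preliminaries

Logarithms are binary, and $n$ is assumed to be sufficiently large.

**Formulas.** Formulas are built from variables by $\to$ alone. Each has the form $\beta_1\to\cdots\to\beta_r\to p$, with *arguments* $\beta_i$ and *target* $p$. We abbreviate it to $\Theta\to p$, where $\Theta=\{\beta_1,\dots,\beta_r\}$. A variable has *order* zero, and the order of any other formula exceeds by one the greatest order of its arguments. The *length* of a formula is the number of occurrences of variables in it.

**Proofs and models.** We have $\Lambda\vdash\Theta\to p$ if and only if $\Lambda\cup\Theta\vdash p$. By the existence of long normal proofs [13, Lemma 2], provability of variables is generated by one rule:

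> If $\sigma\in\Lambda$ has target $p$, and $\Lambda\cup\Theta\vdash q$ for every argument $\Theta\to q$ of $\sigma$, then $\Lambda\vdash p$.

The *height* of a provable judgement $\Lambda\vdash p$ is the least height of its derivation by this rule. Enlarging $\Lambda$ does not increase the height. The formula $\sigma$ used in the last step of a derivation of least height is a *best head*; the corresponding premises have smaller height. We also use soundness and completeness for finite Kripke models.

**Monotonic automata.** An automaton has *states* and *registers*, and we treat both as variables. A configuration $\langle q,S\rangle$ consists of a state and the set of raised registers. Instructions are identified with axioms:

- $S_1\to(S_2\to q')\to q$: in state $q$, check that the registers $S_1$ are raised, raise $S_2$, and go to $q'$;
- $q_1\to q_2\to q$: in state $q$, branch universally to $q_1$ and $q_2$;
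- $S_1\to q$: in state $q$, check $S_1$ and accept.

The choice among instructions is nondeterministic. For a set $\Gamma$ of instructions, $\langle q,S\rangle$ is accepting if and only if $\Gamma,S\vdash q$. This is [13, Lemma 12], and is immediate from the rule above. Instructions have order at most two.

A *field* $X$ of width $w$ consists of $w$ pairs of registers. To write a word $u\in\{0,1\}^w$ is to raise the set $X(u)$ that contains one register from each pair, as dictated by $u$. If a field has been written exactly once, checking $X(u)$ tests whether its content is $u$.

**Modular encodings.** Let $V=\{0,1\}^n$, $s=0^n$ and $t=1^n$. A *move* is an ordered pair of distinct elements of $V$. A set $E$ of moves is *solvable* if it contains a path from $s$ to $t$. We write $\overline E$ for the set of moves not in $E$.

**Definition 1.** A *modular encoding* consists of a finite set $\Gamma$ of formulas (the *frame*), a variable $g$ (the *goal*), a finite set $\Pi$ of formulas (the *templates*), and a set $\Delta_e$ of *rules* for each move $e$. Each rule is obtained from a template by deleting zero or more arguments. Put $\Delta(E)=\bigcup_{e\in E}\Delta_e$. We require one of the following to hold for all $E$:

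- $\Gamma,\Delta(E)\vdash g$ if and only if $E$ is solvable (a *direct* encoding);
- $\Gamma,\Delta(\overline E)\vdash g$ if and only if $E$ is not solvable (a *dual* encoding).

The *length* $L$, the *order*, and the *number of variables* $v$ of the encoding are those of the formula $(\Gamma\cup\Pi)\to g$.

Nothing is assumed about the number of rules, or about the way they are computed from $e$.

**Example 2.** This is the construction of [13, Section 3], stated for words. Take fields $X_d,H_d,Y_d$ of width $n$, for $d\le n$. In state $Q_d$, where $d>0$, the automaton writes an arbitrary word to $H_d$ and branches universally. One branch copies $X_d,H_d$ to $X_{d-1},Y_{d-1}$, the other copies $H_d,Y_d$ there, and both go to $Q_{d-1}$. Done bit by bit, this takes $O(n)$ instructions of bounded length for each $d$.

The frame also contains the registers $X_n(s)\cup Y_n(t)$ and the instruction $(X_0(t)\cup Y_0(t))\to Q_0$. A move $(u,u')$ contributes the rule $(X_0(u)\cup Y_0(u'))\to Q_0$. The only template has all registers of $X_0$ and $Y_0$ as arguments.

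The goal $Q_n$ is provable exactly when $E\cup\{(t,t)\}$ contains a walk of length $2^n$ from $s$ to $t$. So this is a direct encoding of order three and length $O(n^2)$.

## 3. Reusing write-once registers

Example 2 takes fresh fields at every level. We now keep just three words and overwrite them, raising only two registers for every $\log n$ bits written.

**The memory.** Let $k=\lceil\log 2n\rceil$, and let $G=\{0,1\}^k$ with addition modulo two, so that $2n\le|G|<4n$. Put $m=\lceil n/k\rceil$. Padding with zeros, we regard $V$ as a subset of $G^m$. Write $E^\circ=E\cup\{(t,t)\}$.

There are three *slots* $a\in\{0,1,2\}$, each with $m$ *cells* $(a,c)$. A cell has two *banks* $b\in\{0,1\}$, and a bank consists of registers $r(a,c,b,x)$ for $x\in G$. The initial values of the slots are $z^0_0=s$, $z^0_1=t$ and $z^0_2=s$. The *value* of slot $a$ in a memory $S$ is the word $z_a(S)\in G^m$ whose $c$-th digit is

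$$
z^0_a[c]+\sum_{r(a,c,0,x)\in S}x+\sum_{r(a,c,1,x)\in S}x .
$$

The main states are $Q(d,i,j)$, where $0\le d\le n$ and $i\ne j$ are slots. The goal is $Q(n,0,1)$, with no register raised initially.

**Writing.** Let $d>0$, and let $l$ be the slot different from $i$ and $j$. From $Q(d,i,j)$ the automaton passes through a chain of fresh states, one for each of the $3m$ cells. For the cell $(a,c)$ it chooses $x,y\in G$, subject to $x=y$ if $a\neq l$, and raises $r(a,c,0,x)$ and $r(a,c,1,y)$. At the end of the chain it branches universally to $Q(d-1,i,l)$ and $Q(d-1,l,j)$.

The automaton does not check that these registers were off, since it cannot. It will count them later.

**Reading.** Cut every bank into $\lceil|G|/k\rceil$ *pieces* of at most $k$ registers. List all the pieces, cell by cell and bank by bank. Give each piece a private field of width $2k$. This field will hold a *record* $(\mu,\xi)\in\{0,\dots,n\}\times G$, consisting of a count for the current bank and a sum for the current cell. Take also two fields $X,Y$ of width $km$.

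From $Q(0,i,j)$ the automaton passes through a chain of fresh states, one for each piece. A single instruction processes a piece as follows.

1. It reads the preceding record $(\mu,\xi)$, if there is one. At the first piece of a bank it uses $\mu=0$ instead. At the first piece of a cell $(a,c)$ it uses $\xi=z_a^0[c]$ instead.
2. It checks that a chosen subset $U$ of the piece is raised.
3. It writes the new record, with count $\mu+|U|$ and with $\xi$ increased by the sum of the labels $x$ of the registers in $U$.

There is an instruction for every record and every $U$ for which the new count is at most $n$. At the last piece of a bank, the new count is required to be exactly $n$. At the last piece of the cell $(i,c)$, the instruction also writes the new sum as the $c$-th digit of $X$. The same is done for $(j,c)$ and $Y$. The chain ends in a state $o$.

A move $(u,u')$ contributes the rule $(X(u)\cup Y(u'))\to o$. The instruction $(X(t)\cup Y(t))\to o$ is put in the frame. The template has all registers of $X$ and $Y$ as arguments.

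**Lemma 3.** *Let $S$ consist of bank registers, at most $n-d$ from each bank. In the presence of the rules $\Delta(E)$, the configuration $\langle Q(d,i,j),S\rangle$ is accepting if and only if*

1. *$S$ has exactly $n-d$ registers in each bank, and*
2. *$E^\circ$ contains a walk of length $2^d$ from $z_i(S)$ to $z_j(S)$.*

*Proof.* Induction with respect to $d$. Let $d=0$. To complete the reading, the automaton must exhibit $n$ distinct raised registers in each bank, and there are at most $n$. Thus it reaches $o$ exactly when (1) holds and each $U$ is the whole raised part of its piece. At that point $X$ and $Y$ contain $z_i(S)$ and $z_j(S)$. The automaton accepts if and only if this pair is in $E^\circ$.

Let $d>0$, and suppose the configuration is accepting. Let $S'$ be the memory at the next universal branching of an accepting run. Every bank has gained at most one register, so the induction hypothesis applies to both branches. It shows that every bank has exactly $n-d+1$ registers in $S'$. Hence (1) holds for $S$, and all registers raised on the way were new.

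Each cell of the slots $i$ and $j$ has therefore changed by $x+x=0$. The induction hypothesis now gives walks of length $2^{d-1}$ from $z_i(S)$ to $z_l(S')$ and from $z_l(S')$ to $z_j(S)$. This proves (2).

Conversely, assume (1) and (2), and let $z$ be the midpoint of the walk. For a cell $(a,c)$ put $\delta=z[c]+z_l(S)[c]$ if $a=l$, and $\delta=0$ otherwise. There are at most $2(n-d)<|G|$ elements $x$ for which $r(a,c,0,x)$ or $r(a,c,1,x+\delta)$ is raised. Choose any other $x$, and take $y=x+\delta$. After this has been done for all cells, slot $l$ has value $z$, the other slots are unchanged, and every bank has $n-d+1$ raised registers. Both branches accept by the induction hypothesis. ∎

**Theorem 4.** *There is a direct encoding of order three and polynomial length with $O(n^2/\log n)$ variables.*

*Proof.* Correctness is Lemma 3 for $d=n$ and $S=\varnothing$. There are $6m|G|$ bank registers, and $O(nm)$ states for writing. The number of pieces is $6m\lceil|G|/k\rceil=O(n^2/\log^2n)$, and each needs $O(1)$ states and $4k$ registers. The fields $X,Y$ have $O(n)$ registers. This makes $O(n^2/\log n)$ variables in all.

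A writing state has at most $|G|^2$ instructions. A reading state has at most $2^{2k}\cdot2^k=O(n^3)$ instructions, each of length $O(k)$. So the length is polynomial. ∎

## 4. Above order three

In a dual encoding it is the countermodel that contains the path. A single state of a model can choose many midpoints at once, and all these choices can be enforced with one target. This will reduce the number of targets to $O(n/\log n)$. The remaining variables are then removed at the cost of one order.

Let $h=2^{\lceil\log n\rceil}$ and $D=\lceil n/\log h\rceil$, so that $h^D\ge2^n$. The *control* variables are $q_0,\dots,q_D$, and the goal is $q_D$. The *data* variables are

- $x(d,i,j,b)$, for $0\le d\le D$, $0\le i\le h$, $1\le j\le n$ and $b\in\{0,1\}$;
- $y(d,i)$, for $1\le d\le D$ and $1\le i\le h$.

For $u\in V$ write $X_{d,i}(u)=\{x(d,i,j,u_j)\mid 1\le j\le n\}$. The frame $\Gamma$ consists of the following axioms, for all indices that make sense:

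1. the members of $X_{D,0}(s)$ and $X_{D,h}(t)$;
2. $(x(d,i,j,0)\to q_d)\to(x(d,i,j,1)\to q_d)\to q_d$;
3. $(y(d,i)\to q_{d-1})\to q_d$;
4. $y(d,i)\to x(d,i-1,j,b)\to x(d-1,0,j,1-b)\to q_{d-1}$;
5. $y(d,i)\to x(d,i,j,b)\to x(d-1,h,j,1-b)\to q_{d-1}$.

The rule of a move $(u,u')$ is $(X_{0,0}(u)\cup X_{0,h}(u'))\to q_0$. As before, all rules come from one template.

**Lemma 5.** *We have $\Gamma,\Delta(\overline E)\nvdash q_D$ if and only if $E$ is solvable.*

*Proof.* ($\Rightarrow$) Take a finite countermodel in which all states force the assumptions. Call a state *$d$-maximal* if it is maximal among the states not forcing $q_d$. Such a state forces every formula $x\to q_d$ for which it does not force $x$. By axiom (2), it therefore forces $X_{d,i}(u)$ for some $u$, for each $i$.

We show by induction on $d$ that if a $d$-maximal state $c$ forces $X_{d,0}(u)$ and $X_{d,h}(u')$, then the distance from $u$ to $u'$ in $E$ is at most $h^d$. For $d=0$ this is ensured by the rules.

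For $d>0$, choose words $u^0=u,u^1,\dots,u^h=u'$ such that $c$ forces each $X_{d,i}(u^i)$. Let $1\le i\le h$. By axiom (3), some $(d-1)$-maximal state above $c$ forces $y(d,i)$. That state forces $X_{d-1,0}(z)$ and $X_{d-1,h}(z')$ for some $z,z'$. Axioms (4) and (5) give $z=u^{i-1}$ and $z'=u^i$. By the induction hypothesis, the distance from $u^{i-1}$ to $u^i$ is at most $h^{d-1}$, as required.

Applying the claim to a $D$-maximal state, and using (1), we obtain a path from $s$ to $t$.

($\Leftarrow$) We build a tree with the root at level $D$ and the leaves at level $0$. A node at level $d$ carries words $u^0,\dots,u^h$, where the distance from $u^0$ to $u^h$ is at most $h^d$. At the root, $u^0=s$ and $u^h=t$. If $d>0$, the intermediate words are chosen so that consecutive distances are at most $h^{d-1}$. The node then has $h$ children, and the $i$-th child has $u^{i-1}$ and $u^i$ as its first and last words. At a leaf the intermediate words are arbitrary.

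A node at level $d$ forces the following variables and no others:

- the data variables of its parent, if it has one;
- its own sets $X_{d,i}(u^i)$;
- the variable $y(d+1,i)$, if it is an $i$-th child;
- all $q_{d'}$ with $d'>d$.

The root forces (1) but not $q_D$. Every node that does not force $q_d$ lies below or at a node of level $d$. So to verify an assumption with target $q_d$, it suffices to find an unforced argument at each node of level $d$. For (2), the node forces one of the two variables $x$. For (3), the $i$-th child refutes the argument. For (4) and (5), the end words of a child agree with the appropriate words of its parent. Finally, the end words of a leaf are equal or form a move in $E$, so no rule of $\Delta(\overline E)$ has all its arguments forced there. ∎

Call a formula *controlled* if it is a variable, or if its target is a control variable and its arguments are controlled. All the axioms and rules above are controlled.

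**Lemma 6.** *Suppose there are $R\ge2$ data variables. There is a substitution $*$ which replaces them by formulas of order one and length $O(\log R)$, over $O(\log R)$ new variables, with the following property. For every finite set $\Lambda$ of controlled formulas and every control variable $q$, we have $\Lambda\vdash q$ if and only if $\Lambda^*\vdash q$.*

*Proof.* Take $2\lceil\log R\rceil$ new variables, and assign to the data variables $r$ distinct subsets $T_r$ of size $\lceil\log R\rceil$. With one more new variable $f$, put $r^*=T_r\to f$. Substitution preserves provability.

For the converse, take a countermodel for $\Lambda\vdash q$. Its states, which we call old, keep their control variables and force no new variables. For each data variable $r$ add a maximal state $c_r$, placed above exactly those old states which did not force $r$. These states form a downward closed set, so we still have a partial order. Let $c_r$ force just $T_r$ and all the control variables.

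No old state forces all of $T_r$, and $c_{r'}$ does so only if $r'=r$. Hence an old state forces $r^*$ exactly when it is not below $c_r$, that is, when it originally forced $r$. The added states force every control variable, so they cannot refute a formula with a control target. By induction on a controlled formula $\sigma$, an old state forces $\sigma^*$ exactly when it originally forced $\sigma$. Thus $\Lambda^*\nvdash q$. ∎

Our frame has polynomial length, $D+1$ control variables and $O(n^3)$ data variables. The substitution raises the order by one. Lemmas 5 and 6 therefore give the following.

**Theorem 7.** *There is a dual encoding of order four and polynomial length with $O(n/\log n)$ variables.*

## 5. Proof search as communication

### 5.1. Locating a missing rule

Fix an encoding of length $L$ with $v$ variables. Two players know it. Prover has a set $\Delta$ of rules with $\Gamma,\Delta\vdash g$. Refuter has a set $\Delta'$ of rules with $\Gamma,\Delta'\nvdash g$. They exchange bits by a deterministic protocol, with no limit on private computation, until Prover knows a rule in $\Delta\setminus\Delta'$.

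Refuter fixes a finite Kripke model and a state that forces $\Gamma\cup\Delta'$ but not $g$. During the protocol he only moves upwards from this state.

View the formula $(\Gamma\cup\Pi)\to g$ as a tree in which the children of a formula are its arguments. The tree has $L$ nodes. Let $\Sigma$ be the set of formulas at these nodes. For a variable $p$, let $A_p$ be the set of arguments of those members of $\Sigma$ which have target $p$. Then

$$
|\Sigma|\le L\qquad\text{and}\qquad\sum_p|A_p|\le L .
$$

The arguments of any rule with target $p$ also belong to $A_p$.

**Lemma 8.** *A missing rule can be located in each of the following ways.*

1. *Refuter sends at most $L$ bits, and Prover sends $L^{O(1)}$ bits.*
2. *Prover sends at most $\min\{L,\ v\lceil\log(L+1)\rceil\}$ bits, and Refuter sends at most $vL$ bits.*

*Proof.* The players keep a current formula $\alpha\in\Sigma\cup\{g\}$ which Refuter's state does not force. Prover also keeps a context $\Lambda\subseteq\Delta\cup\Sigma$ such that $\Lambda\vdash\alpha$ and Refuter's state forces $\Lambda\setminus\Delta$. Initially $\alpha=g$ and $\Lambda=\Gamma\cup\Delta$. A round with $\alpha=\Theta\to p$ goes as follows.

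(a) Refuter moves to a state $c$ which forces $\Theta$ and is maximal among the states not forcing $p$. Prover adds $\Theta$ to $\Lambda$.

(b) Refuter reports which members of $A_p$ are forced at $c$.

(c) Prover takes a best head $\sigma$ for $\Lambda\vdash p$. If $c$ forces all arguments of $\sigma$, she says "stop". Otherwise she names an unforced argument, and it becomes the current formula.

If she stops, then $c$ does not force $\sigma$. Since $c$ forces both $\Lambda\setminus\Delta$ and $\Delta'$, we have $\sigma\in\Delta\setminus\Delta'$. Her message takes $\lceil\log(|A_p|+1)\rceil\le|A_p|$ bits.

We need two observations. First, the height of the judgement in (c) strictly decreases from round to round. Second, *two rounds with the same target have the same state $c$*. Indeed, the later state lies above the earlier one and does not force $p$, while the earlier one is maximal with this property.

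For part 1, Refuter omits the report whenever the target has occurred before, since the report would be the same. So he sends at most $\sum_p|A_p|\le L$ bits. The context grows at most $L$ times and no judgement is repeated. Hence there are at most $(L+1)v$ rounds, which bounds Prover's communication.

For part 2, Refuter reports in (b) the whole set $X$ of members of $\Sigma$ forced at $c$, and Prover enlarges $\Lambda$ to $\Delta\cup X$. Both observations remain true. Now $c$ determines $\Lambda$, so a repeated target would give a repeated judgement, which is impossible. Thus each variable is the target in at most one round, and the bounds follow. ∎

At order three, the cost of naming a formula can be charged to the variables it adds to the context.

**Lemma 9.** *Let the encoding have order at most three, and choose either player. A missing rule can be located so that the chosen player sends $O(v\log(v+1))$ bits and the other sends $O(vL)$ bits.*

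*Proof.* The players keep a set $S$ of variables, initially empty. Refuter's state $c$ forces $S$, but fails to force some variable derivable from $\Gamma,\Delta,S$. Call a formula $T\to p$ in $\Sigma$, of order at most one, *critical* if $T\not\subseteq S$, it is derivable from $\Gamma,\Delta,S$, and it is not forced at $c$.

In each round the player who was not chosen sends at most $L$ bits. If this is Prover, she lists the members of $\Sigma$ derivable from $\Gamma,\Delta,S$. If it is Refuter, he lists those forced at $c$. In either case the chosen player now knows all critical formulas.

If there is a critical formula $T\to p$, the chosen player names $p$ and the elements of $T\setminus S$. Refuter moves to a state that forces $T\setminus S$ but not $p$, and $S$ becomes $S\cup T$. The invariant is preserved. Since $S$ grows strictly, there are at most $v$ such rounds, and at most $2v$ names of variables are sent in all.

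If there is no critical formula, the chosen player says so, and Refuter sends the set of variables forced at $c$. This takes $v$ bits. Among the unforced variables derivable from $\Gamma,\Delta,S$, Prover takes $q$ of least height. Let $\sigma$ be a best head for it. As $q\notin S$, we have $\sigma\in\Gamma\cup\Delta$, so every argument $T\to p$ of $\sigma$ is a member of $\Sigma$ of order at most one.

Each of these arguments is forced at $c$. If $T\not\subseteq S$, this is because the argument is derivable and not critical. If $T\subseteq S$, then $p$ is derivable from $\Gamma,\Delta,S$ with smaller height than $q$, so $p$ is forced. Hence $c$ does not force $\sigma$, and $\sigma\in\Delta\setminus\Delta'$. ∎

### 5.2. Paths against cuts

Let $1\le k<n$, $\ell=2^k-1$ and $M=2^{n-k}$. Choose disjoint *layers* $W_1,\dots,W_\ell\subseteq V\setminus\{s,t\}$ of size $M$, and put $W_0=\{s\}$ and $W_{\ell+1}=\{t\}$.

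Alice has a path $x$ from $s$ to $t$ that visits the layers in order, with one vertex in each. Let $E_x$ be its set of moves. Bob has a colouring $y:V\to\{0,1\}$ with $y(s)=0$ and $y(t)=1$. Let $E_y$ be the set of all moves between vertices of equal colour. Then $E_x$ is solvable and $E_y$ is not. In the *path game*, the transcript must determine a move in $E_x\setminus E_y$.

**Lemma 10** (cf. [7]). *Suppose that Bob always sends at most $b$ bits in a protocol for the path game, and that*

$$
2^n\ge k\,2^{4k+2}\,\bigl(b+k(k+1)\bigr).
$$

*Then on some input Alice sends at least $k^2/2$ bits.*

*Proof.* Suppose she always sends fewer. Put $K=2^k$, and note that $K<M$. We descend the protocol tree, keeping a set $A$ of paths and a set $B$ of colourings consistent with the transcript. We also keep a set $F\subseteq\{1,\dots,\ell\}$ of *fixed* layers. The layers $0$ and $\ell+1$ count as fixed too, but are not included in $F$. When Alice has sent $a'$ bits and Bob has sent $b'$ bits, the following will hold.

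(i) In each fixed layer, all paths in $A$ use the same vertex, and all colourings in $B$ give it the same colour. These colours are $0$ up to some fixed layer and $1$ from the next fixed layer on. The *gap* between these two layers is at least $2^{k-|F|}$.

(ii) No vertex of an unfixed layer lies on more than a fraction $K/M$ of the paths in $A$.

(iii) $|A|\ge M^{\ell-|F|}K^{|F|}4^{-a'}$.

(iv) $B$ contains at least a fraction $2^{-b'-(k+1)|F|}$ of all colourings.

We begin with all inputs and $F=\varnothing$. Since $|A|\le M^{\ell-|F|}$, condition (iii) implies $K^{|F|}\le4^{a'}<K^k$. Thus $|F|<k$ whenever (iii) holds.

When Bob sends a bit, we keep the larger of the two parts of $B$.

Suppose Alice is to send a bit. Call a nonempty set $P\subseteq V\setminus\{s,t\}$ of at most $k$ vertices *bad* if some colouring of $P$ occurs in less than a fraction $2^{-k-1}$ of $B$. Take a maximal family of disjoint bad sets $P_1,\dots,P_r$, and let $Z$ be its union.

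For $y$ uniform in $B$, the distribution of $y|_{P_j}$ has total variation distance at least $2^{-k-1}$ from uniform. By Pinsker's inequality, its entropy is at most $|P_j|-2^{-2k-1}$. Subadditivity of entropy and (iv) give $r\,2^{-2k-1}\le b+k(k+1)$. Consequently

$$
|Z|\le k\,2^{2k+1}\bigl(b+k(k+1)\bigr)\le \frac{M}{2K}.
$$

Discard the paths that meet $Z$ in an unfixed layer. By (ii), at least half of $A$ remains. Split the remainder according to Alice's bit and keep the larger part. Now (iii) holds with $a'+1$ in place of $a'$.

As long as some vertex violates (ii), keep only the paths through it and add its layer to $F$. Each such step preserves (iii), so fewer than $k$ vertices are fixed. None of them is in $Z$.

Assign colours to the new vertices one at a time. Outside the gap, the colour is dictated by (i). Inside the gap, choose it so that at least half of the gap survives. By maximality of the family, the set of new vertices is not bad. If this set is nonempty, restricting $B$ to the chosen colours keeps at least a fraction $2^{-k-1}$ of it. All four conditions are restored.

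At a leaf, the answer is a move that lies on every path in $A$. By (ii), both its ends are in fixed layers. These layers are adjacent, while the gap is at least two. So both ends have the same colour for all $y\in B$, and the answer is wrong. ∎

In particular, fix $0<\varepsilon<1$ and take $k=\lfloor\varepsilon n/5\rfloor$. We obtain:

$(*)$ *If Bob sends at most $n^{O(1)}2^{(1-\varepsilon)n}$ bits, then Alice must send $\Omega_\varepsilon(n^2)$ bits.*

### 5.3. The lower bounds

An encoding turns any protocol of Section 5.1 into a protocol for the path game.

- For a direct encoding, Alice is Prover with $\Delta(E_x)$, and Bob is Refuter with $\Delta(E_y)$.
- For a dual encoding, Bob is Prover with $\Delta(\overline{E_y})$, and Alice is Refuter with $\Delta(\overline{E_x})$.

Having found a missing rule, Prover announces a move of her own set that contributes this rule. This takes $2n$ bits. The move cannot be in Refuter's set, so in both cases it belongs to $E_x\setminus E_y$.

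**Proposition 11.** *Fix $0<\varepsilon<1$. A modular encoding of length $L$ with $v$ variables satisfies the following.*

1. *$L=\Omega(n^2)$.*
2. *If it has order at most three and $L\le2^{(1-\varepsilon)n}$, then $v=\Omega_\varepsilon(n^2/\log n)$.*
3. *If it is direct and $L\le2^{(1-\varepsilon)n}$, then $v\log L=\Omega_\varepsilon(n^2)$.*
4. *If it is dual, then $(v+1)\log(2L+2)\ge n-1$.*

*Proof.* (1) We may assume $L\le n^2$. Use Lemma 8(2) for a direct encoding and Lemma 8(1) for a dual one. In either case Alice sends at most $L+2n$ bits, and Bob sends polynomially many. Apply $(*)$.

(2) We may assume $v\le n^2$. Use Lemma 9 with Alice as the chosen player. She sends $O(v\log n+n)$ bits, and Bob sends $O(n^2L)$ bits. Apply $(*)$.

(3) Again assume $v\le n^2$, and use Lemma 8(2). Alice sends at most $v\lceil\log(L+1)\rceil+2n$ bits, and Bob sends at most $n^2L$ bits. Apply $(*)$.

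(4) Take $k=n-1$, so that the inner layers have two vertices each, and use Lemma 8(2). For $X\subseteq\Sigma$ and a variable $p$, let $N(X,p)$ be the set of moves having a rule with target $p$ and all arguments in $X$.

Suppose the last round has target $p$ and Alice's report in it is $X$. Then the answer belongs to $N(X,p)$. Every move in $N(X,p)$ has a rule that Alice's state does not force, so $N(X,p)\subseteq E_x$.

There are at most $2^{2L}$ pairs $(X,p)$. A set of more than $2L+1$ moves of one path touches more than $2L$ inner layers. It is therefore contained in a uniformly random path with probability at most $2^{-2L-1}$. So we can fix $x$ such that every set $N(X,p)$ contained in $E_x$ has at most $2L+1$ elements.

Each of the $2^{n-1}$ moves of $x$ is the only correct answer for some colouring. With $x$ fixed, the last pair $(X,p)$ is determined by Bob's messages before his final announcement. These have at most $v\lceil\log(L+1)\rceil$ bits. Hence $2^{n-1}\le(2L+1)\,2^{v\lceil\log(L+1)\rceil}$, which gives the claim. ∎

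Example 2, Theorems 4 and 7, and Proposition 11 together yield our main result.

**Theorem 12.** *The least length of a modular encoding is $\Theta(n^2)$, and this bound is attained at order three. For every sufficiently large constant $C$, the least number of variables in a modular encoding of length at most $n^C$ is*

1. *$\Theta(n^2/\log n)$ among encodings of order three;*
2. *$\Theta(n^2/\log n)$ among direct encodings of arbitrary order;*
3. *$\Theta(n/\log n)$ among encodings of order four, and also among encodings of arbitrary order.*

**Remark 13.** Some bound on the length is needed in Proposition 11(2). Take two fields $X,Y$ and the rules $(X(u)\cup Y(u'))\to o$. For each simple path from $s$ to $t$, put in the frame an axiom with target $g$ and with arguments $(X(u)\cup Y(u'))\to o$, one for each move $(u,u')$ of the path. This is a direct encoding of order three with $4n+2$ variables and doubly exponential length.

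**Remark 14.** A modular encoding in QBF has a fixed prefix with $v$ quantifiers and a matrix $\varphi_0\vee\bigvee_{e\in E}\varphi_e$, where the $\varphi$'s are arbitrary propositional formulas. It must be true exactly when $E$ is solvable.

Let Alice choose the existential variables by a winning strategy for $E_x$, and let Bob choose the universal ones by a winning strategy for $E_y$. After $v$ bits they have a valuation that satisfies her matrix but not his. Alice then announces a move $e\in E_x$ for which $\varphi_e$ is true. By $(*)$ we get $v=\Omega(n^2)$, whatever the length of the matrix. Dual encodings are treated in the same way, and conjunctive matrices are handled by negation. This is the argument of [7], and Theorem 4 shows that order three escapes it by a factor of $\log n$.

## 6. Beyond modular encodings

The tables of rules in Sections 3 and 4 can be replaced by circuits, and this gives ordinary reductions. To see how good they are, we need a space bound. It is in the spirit of Hudelmaier [4], but counts variables rather than symbols.

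**Lemma 15.** *Provability of a formula of order at most three, of length $L\geq 2$ and with $v$ variables, is decidable in space $O(v\log L)$.*

*Proof.* Let the formula be $\Gamma\to g$. We compute recursively the set $\mathrm{Cl}(S)$ of variables derivable from $\Gamma,S$. Begin with $X=S$. Add a variable $q\notin X$ to $X$ whenever some member of $\Gamma$ has target $q$ and each of its arguments $T\to p$ passes the following test:

- if $T\subseteq X$, then $p\in X$;
- if $T\not\subseteq X$, then $p\in\mathrm{Cl}(X\cup T)$.

Recursive calls are made on strictly larger sets, so we may assume that they are correct. Only derivable variables are added. Suppose that at the end some variable outside $X$ is derivable from $\Gamma,X$. Take one of least height. Its best head passes all the tests, a contradiction.

The recursion has depth at most $v$, and each level stores $O(1)$ pointers into the input. The sets on the stack form a chain, so it suffices to record for each variable the first level at which it appears. The total space is $O(v\log L)$. ∎

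**Theorem 16.** *Every language in $\mathrm{NSPACE}(n)$ is reducible in logarithmic space to provability*

1. *of formulas of order three with $O(n^2/\log n)$ variables, and*
2. *of formulas of order four with $O(n/\log n)$ variables,*

*where $n$ is the length of the input. If the bound in (1) can be replaced by $o(n^2/\log n)$ for every such language, then $\mathrm{NSPACE}(n)\subseteq\mathrm{DSPACE}(o(n^2))$.*

*Proof.* Configurations of a linear bounded automaton can be coded by $O(n)$ bits. Add a move from $s$ to the initial configuration, and moves from the accepting configurations to $t$. The resulting set of moves is recognized by a circuit of size $O(n)$ and fan-in two, constructible in logarithmic space. Our frames are also constructible in logarithmic space, since all their indices have $O(\log n)$ bits.

For (1), use the frame of Section 3 and a circuit for the padded moves. Give each gate two variables, one for each value, with the registers of $X$ and $Y$ serving for the inputs. Replace the rules by Horn clauses which evaluate the gates and derive $o$ from output $1$. The state $o$ is entered with both fields written exactly once, so these clauses have the same effect as the table. They add $O(n)$ variables.

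For (2), begin with an automaton for the complement of the language, which exists by [5, 16]. Use the frame of Section 4 and a circuit which accepts $(u,u')$ when $u=u'$ or $(u,u')$ is a legal move. Give each gate two data variables, with $x(0,0,j,b)$ and $x(0,h,j,b)$ serving for the inputs. Replace the rules by the following axioms, all with target $q_0$:

- an axiom of the form (2) of Section 4 for each gate;
- for each incorrect combination of values of a gate and its inputs, the Horn clause with these values as arguments;
- the Horn clause whose only argument is the value $0$ of the output gate.

At a $0$-maximal state, choose a forced value for each gate. These values form an accepting computation of the circuit. In the tree countermodel, let each leaf force the true values of the gates. With these two changes the proof of Lemma 5 is unaffected. All new axioms are controlled, so Lemma 6 applies.

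Finally, a logspace reduction produces formulas of polynomial length. If they have order three and $o(n^2/\log n)$ variables, then composing the reduction with Lemma 15 decides the language in space $o(n^2)$. ∎

## 7. Conclusions and further research

Within modular encodings, the simulation of [13] cannot be made asymptotically shorter. At order three and polynomial length, its number of variables can be reduced by a factor of $\log n$, and by no more. Order three captures the complexity of provability, but it does not capture its economy: one further order saves a factor of $n$.

The unconditional lower bounds use modularity, and they use correctness for all sets of moves. They do not cover translations that exploit the structure of a particular machine, such as determinism. For those we have only the conditional statement of Theorem 16.

Two questions remain. Our encoding of order three with the fewest variables is much longer than $n^2$, and we do not know the exact trade-off between length and variables just above quadratic length. Also, Lemma 8 uses the fact that the target of the goal restricts the choice of the head. Disjunction elimination removes this restriction, and we do not know whether the bound $\Omega(n^2)$ on length extends to encodings with all the connectives.

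## References

[1] G. D. Cohen, P. Godlewski and F. Merkx, Linear binary code for write-once memories, *IEEE Transactions on Information Theory* 32 (1986), 697–700.

[2] M. Göös, T. Pitassi and T. Watson, Query-to-communication lifting for BPP, *Proceedings of FOCS 2017*, 132–143.

[3] J. Y. Halpern, The effect of bounding the number of primitive propositions and the depth of nesting on the complexity of modal logic, *Artificial Intelligence* 75 (1995), 361–372.

[4] J. Hudelmaier, An $O(n\log n)$-space decision procedure for intuitionistic propositional logic, *Journal of Logic and Computation* 3 (1993), 63–75.

[5] N. Immerman, Nondeterministic space is closed under complementation, *SIAM Journal on Computing* 17 (1988), 935–938.

[6] E. Jeřábek, Proof complexity of intuitionistic implicational formulas, *Annals of Pure and Applied Logic* 168 (2017), 150–190; arXiv:1512.05667.

[7] M. Karchmer and A. Wigderson, Monotone circuits for connectivity require super-logarithmic depth, *SIAM Journal on Discrete Mathematics* 3 (1990), 255–265.

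[8] E. Kushilevitz and N. Nisan, *Communication Complexity*, Cambridge University Press, 1997. (Background on protocol trees, as used in Section 5.)

[9] R. Raz and P. McKenzie, Separation of the monotone NC hierarchy, *Combinatorica* 19 (1999), 403–435.

[10] R. L. Rivest and A. Shamir, How to reuse a "write-once" memory, *Information and Control* 55 (1982), 1–19.

[11] M. N. Rybakov, Complexity of intuitionistic and Visser's basic and formal logics in finitely many variables, *Advances in Modal Logic* 6 (2006), 393–411.

[12] W. J. Savitch, Relationships between nondeterministic and deterministic tape complexities, *Journal of Computer and System Sciences* 4 (1970), 177–192.

[13] A. Schubert, P. Urzyczyn and K. Zdanowski, Between proof construction and SAT-solving, arXiv:2405.05670, 2024.

[14] R. Statman, Intuitionistic propositional logic is polynomial-space complete, *Theoretical Computer Science* 9 (1979), 67–72.

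[15] L. J. Stockmeyer and A. R. Meyer, Word problems requiring exponential time, *Proceedings of STOC 1973*, 1–9.

[16] R. Szelepcsényi, The method of forced enumeration for nondeterministic automata, *Acta Informatica* 26 (1988), 279–284.

[17] A. Urquhart, Implicational formulas in intuitionistic logic, *Journal of Symbolic Logic* 39 (1974), 661–664.
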